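# On Prediction-Centric Learning of Hidden Markov Models and Beyond

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hidden Markov models (HMMs) are believed to be hard to learn in total variation, even with four hidden states. Many predictions, however, involve only a few coordinates. Can an HMM be learned efficiently for such predictions? We study this question for HMMs and latent tree models with $n$ observed variables, $q$ hidden states and arbitrary transition matrices. For fixed $q$, $k$ and alphabet size, we give a polynomial-time algorithm that returns a model of the same class whose $k$-wise marginals are all $\varepsilon$-accurate. It uses an optimal $O(\log n/\varepsilon^2)$ samples and needs no rank, mixing or stationarity condition. Under misspecification, its approximation factor is independent of $n$. The tree may be unknown, provided that the order of its leaves is given. Without the order, we prove that the same guarantee is NP-hard to achieve, already for $k=2$ and $q=21$.

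## 1 Introduction

HMMs and latent tree models explain many dependent observations through a small hidden state, and they support exact inference in linear time. Learning them is much harder than using them. Polynomial-time algorithms are known for two-state models (Cryan et al., 2001) and under nonsingularity conditions (Mossel and Roch, 2006; Hsu et al., 2012). In general, learning a four-state HMM in total variation is at least as hard as learning parity with noise (Mossel and Roch, 2006).

Total variation is more than is needed to predict one coordinate from a few others. For this reason, Bresler and Karzand (2020) proposed to measure a learned model by its worst low-order marginal. Boix-Adserà et al. (2021) gave an efficient, robust and sample-optimal algorithm for this loss, for fully observed tree Ising models without external field. To our knowledge, the question for general hidden-state models has remained open:

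> **Can an arbitrary HMM or latent tree model be learned efficiently for prediction?**

### 1.1 Problem Formulation

For distributions $P,Q$ on $[s]^n$, the local total variation of order $k$ is
$$
L_k(P,Q)=\max_{A\subseteq[n],\,|A|\le k}\mathrm{TV}(P_A,Q_A).
$$
The coordinates in $A$ may be arbitrarily far apart. This loss controls the average error of any posterior for one variable given $k-1$ others (Bresler and Karzand, 2020).

Let $\mathcal M$ be a class of latent tree models. Given i.i.d. samples from an arbitrary $P$, we want a model $Q\in\mathcal M$ with
$$
L_k(P,Q)\le C\cdot\mathrm{OPT}+\varepsilon,\qquad \mathrm{OPT}:=\min_{Q'\in\mathcal M}L_k(P,Q'),\tag{1}
$$
where $C$ does not depend on $n$. The learner is *proper*: it may not use additional hidden states.

**Challenges.** All $k$-wise marginals can be estimated from $O(\log n/\varepsilon^2)$ samples, so the difficulty is computational. A model has $\Theta(n)$ parameters, and matching its marginals to the data is a non-convex problem. The parameters need not be identifiable. Moreover, the noise in each estimated marginal is far larger than $1/n$, so we cannot afford to pay for it once per edge.

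### 1.2 Our Contributions

First, we achieve (1) in polynomial time for every fixed $q$ and $k$. The result covers time-inhomogeneous HMMs, latent models on a given tree, and unknown trees with a given leaf order. The sample complexity is optimal in $n$ and $\varepsilon$. Table 1 compares it with earlier guarantees.

*Table 1: Polynomial-time proper learners, with $q,k,s$ fixed.*

| | Hidden states | Restriction on parameters | Loss | Samples |
|---|---|---|---|---|
| Cryan et al. (2001) | 2 | binary observations | TV | $\mathrm{poly}(n,1/\varepsilon)$ |
| Mossel and Roch (2006) | $q$ | nonsingularity | TV | $\mathrm{poly}(n,1/\varepsilon)$ |
| Boix-Adserà et al. (2021) | none | binary, no field | $L_k$ | $O(\log n/\varepsilon^2)$ |
| This paper (order given) | $q$ | none | $L_k$ | $\Theta(\log n/\varepsilon^2)$ |

Second, we show how to control errors along arbitrarily long paths. Our dynamic program remembers only $q$ linear constraints of each order. A weighted rule decides which constraint to forget, and the error of a forgotten constraint stays bounded however many replacements follow.

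Finally, we show that the structural information cannot be dropped. If neither the tree nor the leaf order is given, then (1) is NP-hard to achieve for any $C$.

### 1.3 Related Work

Two other approaches avoid the parity barrier. Sharan et al. (2018) predict the next symbol from a short window, with a guarantee on average over time. Kakade et al. (2023) and Liu and Moitra (2025) assume access to conditional samples. These methods do not return a $q$-state model.

We use several existing ideas. Our frames are barycentric spanners (Awerbuch and Kleinberg, 2008), applied as in maximal-volume matrix approximation (Goreinov and Tyrtyshnikov, 2001). Feldman et al. (2008) learn mixtures of product distributions by guessing the parameters of a few spanning coordinates. Aharonov et al. (2010) use dynamic programming over a net of tensor-network parameters, for objectives that couple neighboring sites. Searching over a given family of clusters follows Bryant and Steel (2001). Our pruning rule is related to the doubling technique for streaming coresets (Chan, 2006), but it must also absorb a fresh additive error at every replacement. The hardness proof uses a small instance of the construction of Ruzsa and Szemerédi (1978).

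## 2 Preliminary

**Latent Tree Models.** Consider a rooted binary tree with leaves $1,\dots,n$. We identify each node with its *cluster*, the set $S$ of leaves below it. Leaf $i$ carries an observation $X_i\in[s]$, and each internal node carries a hidden state in $[q]$, where $q,s\ge2$. A row-stochastic matrix $K_S$ gives the law of the variable at $S$ conditioned on the state of its parent. The root has a fictitious parent that is always in state $1$.

**Model Classes.** Given a family $\mathcal F$ of subsets of $[n]$, let $\mathcal M(\mathcal F)$ contain all models whose clusters belong to $\mathcal F$. We may also prescribe entries of each $K_S$ that must be zero. We assume that the class is nonempty. The main cases are as follows.

- For HMMs, $\mathcal F$ consists of the singletons and the suffixes $\{t,\dots,n\}$.
- For a given tree, $\mathcal F$ consists of its clusters. A node with many children is split into binary nodes joined by identity matrices, which prescribed zeros enforce.
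- For an unknown tree with a given leaf order, $\mathcal F$ consists of the $O(n^2)$ intervals.

**Patterns.** A *pattern* $\alpha$ assigns values to $|\alpha|$ of the coordinates, and $P(\alpha)$ is its probability. Let $\mathcal E_\ell(S)$ be the set of patterns on exactly $\ell$ coordinates of $S$. We write $\alpha\beta$ for the union of patterns on disjoint coordinates. We also use a null symbol $\bot$, which has probability zero and satisfies $\alpha\bot=\bot$. With $\|P-Q\|_{(k)}:=\max_{1\le|\alpha|\le k}|P(\alpha)-Q(\alpha)|$, we have
$$
\|P-Q\|_{(k)}\le L_k(P,Q)\le \tfrac12 s^k\|P-Q\|_{(k)}.\tag{2}
$$

A *submodel* on $S$ is a subtree rooted at $S$ together with its matrices, including $K_S$. Let $f_S(\alpha)\in[0,1]^q$ list the probabilities of $\alpha$ given each state of the parent of $S$. Then $f_S(\emptyset)=\mathbf 1$. If $S$ has children $L$ and $R$, then for patterns $\alpha$ in $L$ and $\alpha'$ in $R$,
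$$
f_S(\alpha\alpha')=K_S\big(f_L(\alpha)\odot f_R(\alpha')\big),\tag{3}
$$
where $\odot$ is the entrywise product.

**Notation.** We use the constants
$$
B=2q+1,\qquad E_p=B^{p(p+1)/2}\ \ (0\le p\le q+1),\qquad \Gamma=22q^3E_{q+1}^2.
$$
For a tolerance $\delta$ with $1/\delta$ a positive integer, let $\eta=\delta/(4n)$. The *grid* consists of the multiples of $\eta/(2q)$, so it contains $\delta$ and $1$. Vectors are rounded to the grid toward zero. A stochastic row is rounded down, and the deficit is added to an entry that was originally positive. In dimension $q$, both operations preserve zeros and cause an $\ell_1$ change of at most $\eta$.

## 3 Learning with a Known Order

### 3.1 What Can Be Learned Efficiently?

Our main result is deterministic. Its input is a table of rational numbers $\widehat P(\alpha)\in[0,1]$ for $|\alpha|\le k$, which need not come from any distribution.

**Theorem 1 (Length-free Marginal Matching).** *Given $\widehat P$, $\mathcal F$ and $\delta$, Algorithm 2 either fails or returns $Q\in\mathcal M(\mathcal F)$ with*
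$$
\|Q-\widehat P\|_{(k)}\le\Gamma^k\delta.
$$
*It does not fail if some $P^*\in\mathcal M(\mathcal F)$ satisfies $\|P^*-\widehat P\|_{(k)}\le\delta$. Its running time is $|\mathcal F|^2(nsq/\delta)^{O(kq(k+q))}$ times a polynomial in the input length.*

Applying Theorem 1 to the empirical marginals answers our question.

**Theorem 2 (Sample Complexity).** *Let $C=(s\Gamma)^k$ and $\varepsilon,\zeta\in(0,1)$. For any distribution $P$ on $[s]^n$, given*
$$
m=\left\lceil\frac{2C^2}{\varepsilon^2}\ln\frac{2(ns+1)^k}{\zeta}\right\rceil
$$
*samples, one can find $Q\in\mathcal M(\mathcal F)$ that satisfies (1) with probability at least $1-\zeta$. For fixed $q$ and $k$, the running time is polynomial in $n$, $s$, $|\mathcal F|$, $1/\varepsilon$ and $\log(1/\zeta)$.*

A standard argument shows that the dependence on $n$ and $\varepsilon$ is optimal.

**Proposition 1 (Lower Bound).** *Suppose that no zeros are prescribed, $n\ge8$ and $\varepsilon\le1/6$. Any learner that achieves $L_k(P,Q)\le\varepsilon$ with probability $2/3$ for every $P\in\mathcal M(\mathcal F)$ needs $\Omega(\log n/\varepsilon^2)$ samples.*

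### 3.2 Why Do Errors Not Accumulate?

It is not enough to fit nearby coordinates.

**Example 1.** Let $X_1$ be a fair bit, and flip it with probability $1/n$ at each step. The chain that never flips matches every window of length $w$ within $w/n$. Its error on the pair $(X_1,X_n)$ tends to $(1-e^{-2})/2\approx0.43$.

A subtree must therefore satisfy constraints that come from distant parts of the model. We represent them as follows.

**Definition 1 (Test).** A *level-$\ell$ test* for $S$ is a pair $(\nu,\beta)$. Here $\nu\in\mathbb R^q$ is a row vector with $\|\nu\|_1\le1$, and $\beta$ is either $\bot$ or a pattern outside $S$ with $|\beta|\le k-\ell$. The *error* of the test on a submodel is
$$
\max_{\alpha\in\mathcal E_\ell(S)}\big|\langle\nu,f_S(\alpha)\rangle-\widehat P(\alpha\beta)\big|,
$$
where an empty maximum is zero.

Typically, $\nu$ lists the joint probabilities of $\beta$ and each state of the parent of $S$. Any $q+1$ test vectors are linearly dependent. If the data approximately obey the same linear relation, one of the tests can be forgotten.

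> **Algorithm 1: Prune**
>
> **Input:** a sequence of level-$\ell$ tests for $S$.
>
> Append the tests in order to an initially empty list. Whenever the list has $q+1$ entries $(\nu_p,\beta_p)$, do the following.
>
> 1. Find $c\ne0$ with $\sum_pc_p\nu_p=0$.
> 2. Choose $r$ maximizing $|c_r|E_{r-1}$, and set $\lambda_p=-c_p/c_r$ for $p\ne r$.
> 3. Abort unless, for every $\alpha\in\mathcal E_\ell(S)$,
> $$\Big|\widehat P(\alpha\beta_r)-\sum_{p\ne r}\lambda_p\widehat P(\alpha\beta_p)\Big|\le2\delta\Big(1+\sum_{p\ne r}|\lambda_p|\Big).$$
> 4. Delete entry $r$, keeping the order of the others.
>
> **Output:** the remaining list of at most $q$ tests.

**Proposition 2.** *Fix a submodel on $S$.*

*(a) If every input test has error at most $2\delta$, then Prune does not abort.*

*(b) Suppose that Prune does not abort. Let $\rho\ge2\delta$, and suppose that the $p$-th output test has error at most $E_p\rho$ for every $p$. Then the $p$-th input test has error at most $E_{\min\{p,q+1\}}\rho$ for every $p$.*

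**Remark 1.** For the first $q$ positions, the hypothesis and the conclusion in (b) have the same constants. Hence (b) can be applied at every node of a path without loss. In dimension one, the rule replaces the old test only when the new vector is at least three times larger, so the replacement errors form a geometric series.

### 3.3 How Are Two Subtrees Combined?

A pattern that meets both children gives a bilinear constraint, by (3). We reduce all such constraints to linear tests by guessing a few vectors on each side.

**Definition 2 (Frame).** A *level-$j$ frame* for $S$ consists of grid vectors $F_1,\dots,F_q\in[0,1]^q$ with labels $a_1,\dots,a_q\in\mathcal E_j(S)\cup\{\bot\}$. The matrix $F$ with these columns must be invertible, and all entries of $\delta F^{-1}$ must lie in $[-1,1]$.

A *task* consists of a cluster $S\in\mathcal F$ and, for each $\ell\in[k]$, an ordered list of at most $q$ level-$\ell$ tests with grid vectors. The initial task has $S=[n]$ and the single test $(e_1,\emptyset)$ at each level, where $e_z$ denotes the $z$-th unit vector. We store the answer to every task, so each is solved only once.

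> **Algorithm 2: Marginal Matching by Dynamic Programming**
>
> **Input:** a task on $S$.
>
> If $S$ is a singleton, use linear programming to find an allowed $K_S$ for which all tests have error at most $2\delta$. Return it, or fail if there is none.
>
> Otherwise, try every *move*. A move consists of a partition of $S$ into nonempty $L,R\in\mathcal F$, an allowed stochastic grid matrix $K$, and one frame of each level $j\in[k-1]$ for each child.
>
> 1. For each test $(\nu,\beta)$, in list order, give $(\nu K,\beta)$ to both children at the same level.
> 2. For each test $(\nu,\beta)$ of level $\ell$, and each $j,j'\ge1$ with $j+j'=\ell$, set $\mu=\nu K$ and $M(\alpha,\alpha')=\widehat P(\alpha\alpha'\beta)$. Let $(F_p,a_p)_p$ be the level-$j$ frame of $L$, and $(G_r,b_r)_r$ the level-$j'$ frame of $R$. Reject the move unless:
>    - **C1:** $|\langle\mu,F_p\odot G_r\rangle-M(a_p,b_r)|\le2\delta$ for all $p,r$.
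>    - **C2:** for each $\alpha'\in\mathcal E_{j'}(R)$, there is $d\in[-1,1]^q$ such that $|M(\alpha,\alpha')-\sum_rd_rM(\alpha,b_r)|\le2(q+1)\delta$ for all $\alpha\in\mathcal E_j(L)$.
>
>    Give $L$ the level-$j$ tests $(\mu\odot G_r,\,b_r\beta)$ for $r\in[q]$. Give $R$ the level-$j'$ tests $(\mu\odot F_p,\,a_p\beta)$ for $p\in[q]$.
> 3. For each $j\in[k-1]$, let $F$ be the level-$j$ frame of $L$. For each row $\nu$ of $(\delta/q)F^{-1}$, give $L$ the level-$j$ test $(\nu,\bot)$.
> 4. Round all test vectors to the grid. For each child and level, run Prune on the tests in the order they were given. Reject the move if it aborts.
> 5. Solve the two resulting tasks. If both succeed, join their submodels with $K_S=K$ and return the result.
>
> Fail if no move succeeds.

All vectors given to a child have $\ell_1$ norm at most one, and their labels meet the size bound in Definition 1. Thus they define valid tests.

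**Remark 2.** Step 3 is what handles singular models. Without it, each child could use a direction that the other child's frame does not detect, and these directions could create a spurious correlation. Step 3 forces the vectors of the left submodel to have bounded coordinates in its frame.

Theorem 1 rests on the next two propositions. Define
$$
\rho_\ell(S)=(3\Gamma^{\ell-1}-1)\delta+|S|\eta,\qquad\text{so that}\qquad 2\delta\le\rho_\ell(S)\le3\Gamma^{\ell-1}\delta.
$$

**Proposition 3 (Soundness).** *If Algorithm 2 returns a submodel for a task on $S$, then the $p$-th test of level $\ell$ has error at most $E_p\rho_\ell(S)$ on it.*

**Proposition 4 (Completeness).** *If $\|P^*-\widehat P\|_{(k)}\le\delta$ for some $P^*\in\mathcal M(\mathcal F)$, then Algorithm 2 succeeds on the initial task.*

## 4 Beyond a Known Order

When nothing is known about the tree, we can take $\mathcal F$ to be all subsets of $[n]$. The sample bound in Theorem 2 is unchanged, but the running time becomes exponential. The next result rules out a polynomial-time algorithm.

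**Theorem 3 (Hardness with an Unknown Order).** *Let $q=21$ and $s=14$. Given an efficient sampler for a distribution $P$, its exact pairwise marginals, and a number $\varepsilon\ge1/\mathrm{poly}(n)$, it is NP-hard to distinguish the following cases.*

- *$L_2(P,Q)=0$ for an HMM $Q$ with $q$ hidden states, in some order of the coordinates.*
- *$L_2(P,Q)>\varepsilon$ for every latent tree model $Q$ with $q$ hidden states.*

*Consequently, unless $\mathrm{NP}=\mathrm{RP}$, no learner running in time $\mathrm{poly}(n,1/\varepsilon)$ achieves (1) over all trees for $k=2$ with probability $2/3$, whatever the factor $C$.*

In the reduction, a single token is placed on a random coordinate. A gadget of three coordinates uses up all 21 states of the node where their paths meet. That node must also record which branch holds the token. It can do so only if the token's probability is divided between the branches in a prescribed ratio. Many such ratios together encode 3-Partition.

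## 5 Conclusion

We showed that arbitrary HMMs, and latent tree models with a known leaf order, can be properly learned for prediction in polynomial time from $\Theta(\log n/\varepsilon^2)$ samples. The same guarantee is NP-hard when the order is unknown.

The algorithm is not practical: $\Gamma=q^{O(q^2)}$, and the exponent in the running time grows with $q$ and $k$. In addition, Theorem 3 uses inverse-polynomial accuracy and a source that is only required to agree with a latent tree on pairs. It does not decide the unknown-order problem for constant $\varepsilon$, or for samples drawn exactly from a latent tree.

# Appendix

## A Proof of Results in Section 3

### A.1 Proof of Proposition 2

Consider one deletion, and write $\Delta_p(\alpha)=\langle\nu_p,f_S(\alpha)\rangle-\widehat P(\alpha\beta_p)$. Since $\nu_r=\sum_{p\ne r}\lambda_p\nu_p$, we have
$$
\Delta_r(\alpha)-\sum_{p\ne r}\lambda_p\Delta_p(\alpha)=\sum_{p\ne r}\lambda_p\widehat P(\alpha\beta_p)-\widehat P(\alpha\beta_r).\tag{4}
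$$
Part (a) follows from (4) and the triangle inequality.

For (b), call a list *good* if its $p$-th entry has error at most $E_p\rho$ for every $p$. The output list is good. We undo the operations of Prune one at a time and show that the list stays good. This is clear when an append is undone.

When a deletion is undone, no surviving entry moves to an earlier position. Since $E_p$ is increasing, only the restored entry $r$ needs to be checked. Let $\mathrm{err}_p$ be the error of entry $p$ in the restored list. By (4), the check in Step 3 of Prune, and $\rho\ge2\delta$,
$$
\mathrm{err}_r\le\rho+\sum_{p\ne r}|\lambda_p|(\mathrm{err}_p+\rho).
$$
The choice of $r$ gives $|\lambda_p|\le E_{r-1}/E_{p-1}$. Also, $E_p/E_{p-1}=B^p$. There are two cases.

- If $p<r$, then $\mathrm{err}_p\le E_p\rho$. The $p$-th term is at most $2\rho E_{r-1}B^p\le2\rho E_r/B$.
- If $p>r$, this entry had position $p-1$ after the deletion, so $\mathrm{err}_p\le E_{p-1}\rho$. The $p$-th term is at most $2\rho E_{r-1}\le2\rho E_r/B$.

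There are $q$ terms, and $\rho\le\rho E_r/B$. Hence $\mathrm{err}_r\le(2q+1)\rho E_r/B=E_r\rho$.

Thus every intermediate list is good. The $p$-th input test was appended at position $\min\{p,q+1\}$, which proves (b). ∎

### A.2 Proof of Proposition 3

We use induction on $|S|$. For a singleton, every error is at most $2\delta\le\rho_\ell(S)$.

Now consider a successful move with children $L,R$. Apply the induction hypothesis and Proposition 2(b) to each child. Rounding changes the error of a test by at most $\eta$, and $\rho_\ell(S)$ exceeds both $\rho_\ell(L)$ and $\rho_\ell(R)$ by at least $\eta$. We obtain two facts about the tests *before* rounding.

- (i) The $p$-th level-$\ell$ test from Step 1 has error at most $E_p\rho_\ell(S)$ on each child.
- (ii) Every level-$j$ test given to a child has error at most $E_{q+1}\rho_j(S)\le3E_{q+1}\Gamma^{j-1}\delta$.

Fix the $p$-th level-$\ell$ test $(\nu,\beta)$ of the task, and let $\mu=\nu K$.

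**Case I: the pattern lies in one child.** If $\alpha$ lies in $L$, then $\langle\nu,f_S(\alpha)\rangle=\langle\mu,f_L(\alpha)\rangle$ by (3), and (i) gives the claim. The same holds for $R$.

**Case II: the pattern meets both children.** Write it as $\alpha\alpha'$ with $\alpha\in\mathcal E_j(L)$, $\alpha'\in\mathcal E_{j'}(R)$ and $j+j'=\ell$. Use the notation of Step 2, and set
$$
f=f_L(\alpha),\quad g=f_R(\alpha'),\quad x=3E_{q+1}\Gamma^{j-1},\quad y=3E_{q+1}\Gamma^{j'-1}.
$$
Let $c=F^{-1}f$. By (ii), the tests in Step 3 give $(\delta/q)|c_i|\le x\delta$ for each $i$, so $\|c\|_1\le q^2x$. Let $d$ be the vector that C2 provides for $\alpha'$. In the following chain, the right column bounds the error of each approximation.
$$
\begin{aligned}
\langle\mu,f\odot g\rangle&=\textstyle\sum_ic_i\langle\mu\odot F_i,g\rangle\\
&\approx\textstyle\sum_ic_iM(a_i,\alpha') && q^2x\cdot y\delta\quad\text{by (ii) for }R\\
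&\approx\textstyle\sum_{i,r}c_id_rM(a_i,b_r) && q^2x\cdot2(q+1)\delta\quad\text{by C2}\\
&\approx\textstyle\sum_{i,r}c_id_r\langle\mu,F_i\odot G_r\rangle && q^3x\cdot2\delta\quad\text{by C1}\\
&=\textstyle\sum_rd_r\langle\mu\odot G_r,f\rangle\\
&\approx\textstyle\sum_rd_rM(\alpha,b_r) && q\cdot x\delta\quad\text{by (ii) for }L\\
&\approx M(\alpha,\alpha') && 2(q+1)\delta\quad\text{by C2}.
\end{aligned}
$$
The inequality in C2 also holds for $a_i=\bot$, because $M(\bot,\cdot)=0$. Since $q\ge2$ and $x,y\ge1$, the total error is at most
$$
(q^2+5q^3+4q)xy\delta\le7q^3xy\delta=\tfrac{63}{22}\Gamma^{\ell-1}\delta\le(3\Gamma^{\ell-1}-1)\delta\le E_p\rho_\ell(S).
$$
By (3), $\langle\mu,f\odot g\rangle=\langle\nu,f_S(\alpha\alpha')\rangle$, so the induction is complete. ∎

### A.3 Proof of Proposition 4

Let $f_S^*$ and $K_S^*$ denote the vectors and matrices of $P^*$. Call a task *faithful* if its cluster $S$ is a node of $P^*$, at some depth $t$, and all its tests have error at most $\theta_t:=\delta+4t\eta$ on the submodel of $P^*$ at $S$. Since $t\le n-1$, we have $\theta_t\le2\delta$. The initial task is faithful. We prove by induction on $|S|$ that every faithful task succeeds.

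For a singleton, $K_S^*$ is feasible. Otherwise, it suffices to give a move that is not rejected and produces two faithful tasks.

**The move.** Take the true children $L,R$, and let $K$ be the rounding of $K_S^*$. For each level $j$, consider the following labelled vectors:

- the rounding of $f_L^*(\alpha)$, with label $\alpha$, for each $\alpha\in\mathcal E_j(L)$;
- the vector $\delta e_z$, with label $\bot$, for each $z\in[q]$.

They span $\mathbb R^q$. Choose $q$ of them whose determinant has the largest absolute value, and let $F$ be their matrix. By Cramer's rule, every vector in the collection has coordinates in $[-1,1]$ in this basis. Applying this to the vectors $\delta e_z$ shows that $F$ is a frame. Choose the frames of $R$ in the same way.

**Conditions C1 and C2.** Fix a level-$\ell$ test $(\nu,\beta)$, and let $\mu=\nu K$ and $M(\alpha,\alpha')=\widehat P(\alpha\alpha'\beta)$. Since $\|\mu-\nu K_S^*\|_1\le\eta$, faithfulness gives
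$$
|\langle\mu,f_L^*(\alpha)\odot f_R^*(\alpha')\rangle-M(\alpha,\alpha')|\le\theta_t+\eta\qquad\text{whenever }|\alpha|+|\alpha'|=\ell.\tag{5}
$$
Let $j+j'=\ell$ with $j,j'\ge1$. Let $(u,a)$ and $(v,b)$ be labelled vectors from the level-$j$ collection of $L$ and the level-$j'$ collection of $R$, each taken either before or after rounding. Then
$$
|\langle\mu,u\odot v\rangle-M(a,b)|\le\theta_t+3\eta\le2\delta.\tag{6}
$$
If neither label is $\bot$, this follows from (5). Otherwise $M(a,b)=0$ and $|\langle\mu,u\odot v\rangle|\le\delta$.

Condition C1 is a special case of (6). For C2, write the rounding of $f_R^*(\alpha')$ as $\sum_rd_rG_r$ with $d\in[-1,1]^q$. Apply (6) with $u=f_L^*(\alpha)$, once to this rounded vector and once to each $G_r$. The errors sum to at most $2(q+1)\delta$.

**The new tasks.** We bound the errors of the rounded tests on the true submodels of the children. Tests from Step 1 have error at most $\theta_t+2\eta$ by (5). Tests from Step 2 have error at most $\theta_t+4\eta$ by (6).

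For Step 3, a row of $(\delta/q)F^{-1}$ has $\ell_1$ norm at most one. Its inner product with the rounding of $f_L^*(\alpha)$ is at most $\delta/q$ in absolute value. These tests therefore have error at most $\delta/q+2\eta$.

All errors are at most $\theta_{t+1}\le2\delta$. By Proposition 2(a), Prune does not abort. It only deletes tests, so both new tasks are faithful. ∎

### A.4 Proof of Theorem 1

Proposition 4 gives the claim about failure. If a model $Q$ is returned, then $Q(\alpha)=\langle e_1,f_{[n]}(\alpha)\rangle$. Proposition 3, applied to the initial task, gives
$$
\|Q-\widehat P\|_{(k)}\le3E_1\Gamma^{k-1}\delta\le\Gamma^k\delta.
$$

There are $(nq/\delta)^{O(q)}$ grid vectors in $[-1,1]^q$, and at most $(ns+1)^k+1$ labels. A task and a move together specify two clusters, one $q\times q$ grid matrix and at most $3kq$ labelled vectors. The number of such pairs is therefore $|\mathcal F|^2(nsq/\delta)^{O(kq(k+q))}$. Each pair is processed by Gaussian elimination, scans of the input table, and polynomially many linear programs. ∎

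### A.5 Proof of Theorem 2

Let $\varepsilon'=\varepsilon/(2C)$, and let $\widehat P$ be the empirical distribution. By Hoeffding's inequality and a union bound, $\|\widehat P-P\|_{(k)}\le\varepsilon'$ with probability at least $1-\zeta$. On this event, (2) shows that some model in the class is within $\mathrm{OPT}+\varepsilon'$ of $\widehat P$.

Start with $\delta$ equal to the largest power of $1/2$ that is at most $\varepsilon'$, and double it until Algorithm 2 succeeds. By Theorem 1, this happens at some $\delta\le\min\{1,\,2(\mathrm{OPT}+\varepsilon')\}$. By (2), the output satisfies
$$
L_k(P,Q)\le\tfrac12s^k\big(\varepsilon'+2\Gamma^k(\mathrm{OPT}+\varepsilon')\big)\le C\cdot\mathrm{OPT}+\varepsilon.
$$
Every tolerance used is at least $\varepsilon/(4C)$, which gives the running time. ∎

### A.6 Proof of Proposition 1

For $i\in[n]$, let $P_i$ consist of independent bits, all fair except bit $i$, which has mean $1/2+3\varepsilon$. These distributions belong to $\mathcal M(\mathcal F)$. Any two are at least $3\varepsilon$ apart in $L_k$, so an $\varepsilon$-accurate output identifies $i$.

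The KL divergence from $P_i$ to the uniform distribution on bits is at most the corresponding $\chi^2$ divergence, which is $36\varepsilon^2$. With $m$ samples, Fano's inequality gives $2/3\le(36m\varepsilon^2+\ln2)/\ln n$. For $n\ge8$, this implies $m\ge\ln n/(108\varepsilon^2)$. ∎

## B Proof of Results in Section 4

We prove Theorem 3 by reduction from 3-Partition. The input consists of integers $h_1,\dots,h_{3g}\in(b/4,b/2)$ with sum $gb$. The question is whether they can be divided into $g$ groups, each with sum $b$. This is NP-complete even when $b$ is bounded by a polynomial in $g$ (Garey and Johnson, 1979).

### B.1 The Distribution

Let $J=5g^2b+2g$ and $N=20J$. We create $n=6g+2$ coordinates with the following weights:

- an item coordinate of weight $5gh_i$ for each $i\in[3g]$;
- gadget coordinates $u_t,v_t,w_t$ of weights $1,1,0$ for each $t\in[g]$;
- two end coordinates $o,o'$ of weights $2J$ and $17J$.

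The total weight is $N$. For a set $S$ of coordinates, let $\omega(S)$ be its weight divided by $N$. Define
$$
m_t=\frac{2J+5gbt+2t-1}{N}\in(0.1,\,0.15).
$$

Each coordinate shows a value in $\mathbb Z_7$ and a binary flag. To sample from $P$, first draw a coordinate $\tau$ with probability $\omega(\{\tau\})$, and raise only its flag. Item and end coordinates show the value $0$.

Independently for each $t$, given $\tau$, draw $U_t$ uniformly from $\mathbb Z_7$ and, independently of it, draw $D_t\in A:=\{0,1,3\}$ with
$$
\Pr(D_t=0\mid\tau)=\begin{cases}1&\tau=u_t,\\0&\tau=v_t,\\(Nm_t-1)/(N-2)&\text{otherwise.}\end{cases}
$$
The values $1$ and $3$ share the remaining probability equally. Thus $D_t$ has the law
$$
(p_0,p_1,p_3)=\Big(m_t,\ \frac{1-m_t}2,\ \frac{1-m_t}2\Big).
$$
The coordinates $u_t,v_t,w_t$ show $U_t$, $V_t=U_t+D_t$ and $W_t=U_t+2D_t$, respectively.

The pairwise marginals have a simple description. Within a gadget, they are determined by the joint law of $U_t$, $D_t$ and the flags of $u_t,v_t$. For any other pair, the gadget values involved are uniform, independent of each other, and independent of $\tau$.

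### B.2 A Partition Gives an HMM

Suppose that a valid partition exists. Order the coordinates as
$$
o,\ \text{group }1,\ u_1,w_1,v_1,\ \dots,\ \text{group }g,\ u_g,w_g,v_g,\ o'.
$$
The coordinates before $w_t$ have total mass $m_t$. Define $Q$ in the same way as $P$, except that $D_t=0$ exactly when $\tau$ precedes $w_t$. Otherwise $D_t$ is uniform on $\{1,3\}$. The description of the pairwise marginals above is unchanged, so $L_2(P,Q)=0$.

Let $\sigma_i$ record whether $\tau$ is before, at or after position $i$. This sequence is a three-state Markov chain. Use the hidden state $\sigma$ at item and end coordinates, $(U_t,\sigma)$ at $u_t$, $(U_t,D_t)$ at $w_t$, and $(V_t,\sigma)$ at $v_t$.

At $w_t$, the value $D_t$ determines $\sigma$, because $w_t$ has weight zero. Each hidden state can therefore be generated from the previous one using fresh randomness, and it determines its observation. No position needs more than 21 states, so $Q$ is an HMM of the required kind.

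### B.3 An Accurate Latent Tree Gives a Partition

Let $\varepsilon=c_0/(n^2N)$ for a sufficiently small absolute constant $c_0>0$. Suppose that a latent tree model $Q$ with 21 states satisfies $L_2(P,Q)\le\varepsilon$.

Fix $t$, and drop the subscript on $U,V,W$. Let $Z$ be the hidden state at the node where the paths between $u_t,v_t,w_t$ meet. The branches at this node are independent given $Z$. Let $S$ be the set of coordinates in the branch containing $u_t$.

**First, $Z$ encodes $(U,V)$.** Under $P$, we always have $V-U\in A$, $W-V\in A$ and $W-U\in\{0,2,6\}$. The sums of two distinct elements of $A$ are $1,3,4$. Hence these three conditions force
$$
(U,V,W)\in\Lambda:=\{(a,a+d,a+2d):a\in\mathbb Z_7,\ d\in A\}.
$$
Each condition involves two coordinates, so $Q((U,V,W)\notin\Lambda)\le3\varepsilon$.

In $\Lambda$, any two entries determine the third. Resample $U$ given $Z$ to obtain $U'$. The triples $(U,V,W)$ and $(U',V,W)$ have the same law, and both lie in $\Lambda$ only if $U=U'$. Therefore $Q(U\ne U')\le6\varepsilon$.

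For any probability vector $\pi$, we have $1-\max_a\pi_a\le1-\sum_a\pi_a^2$. Thus $U$ differs from its conditional mode given $Z$ with probability at most $6\varepsilon$. The same holds for $V$, so some function $\phi$ satisfies
$$
Q\big(\phi(Z)\ne(U,V)\big)\le12\varepsilon.
$$

Each of the 21 pairs $(a,a+d)$ has probability at least $1/70$ under $P$, and so must lie in the range of $\phi$. Since $Z$ has only 21 states, $\phi$ is a bijection onto these pairs. For $d\in A$, let $z_d=\phi^{-1}(0,d)$. Then
$$
|Q(Z=z_d)-p_d/7|\le13\varepsilon,\qquad Q(Z=z_d)\ge1/80.\tag{7}
$$
Moreover, the events $\{U=0\}$ and $\{Z\in\{z_0,z_1,z_3\}\}$ differ with probability at most $12\varepsilon$.

**Second, $Z$ nearly determines the branch of the token.** Under $Q$, any two given flags are both raised with probability at most $\varepsilon$. By the union bound and the Bonferroni inequality, exactly one flag is raised, except with probability $O(n^2\varepsilon)$.

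Let $x_d$ be the conditional probability, given $Z=z_d$, that some flag in $S$ is raised. Define $y_d$ likewise for the complement of $S$. Conditional independence and (7) give
$$
x_dy_d=O(n^2\varepsilon),\qquad(1-x_d)(1-y_d)=O(n^2\varepsilon).
$$
One of $y_d$ and $1-y_d$ is at least $1/2$. Hence $x_d$ is within $O(n^2\varepsilon)$ of $0$ or $1$.

**Third, this fixes the mass of $S$.** Consider the event that $U=0$ and some flag in $S$ is raised. Under $P$, the value $U$ is independent of $\tau$. By the pairwise marginals and the Bonferroni inequality, the event has $Q$-probability $\omega(S)/7\pm O(n^2\varepsilon)$. By the first step, it also has $Q$-probability $\sum_dp_dx_d/7\pm O(\varepsilon)$.

It follows that $\omega(S)$ is within $O(n^2\varepsilon)$ of a subset sum of $(p_0,p_1,p_3)$. All these numbers are multiples of $1/(2N)$. For small enough $c_0$, we conclude that
$$
\omega(S)\in\Big\{0,\ m_t,\ \frac{1-m_t}2,\ \frac{1+m_t}2,\ 1-m_t,\ 1\Big\}.
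$$
The values $0$ and $1$ are impossible, because $u_t\in S$ and $v_t\notin S$. The two middle values are also impossible, because $o'$ has mass $0.85$, so every set has mass at most $0.15$ or at least $0.85$. Thus some edge of the tree has on one side a set $S_t$ of mass exactly $m_t$.

**Finally, these sets give a partition.** Since $0.1<m_t<0.15$, the set $S_t$ excludes $o'$. It contains $o$, because the item and gadget coordinates have total mass $0.05$. All $g$ edges therefore lie on the path from $o$ to $o'$. As $m_t$ is increasing, we have $S_1\subset\dots\subset S_g$.

Let $H_t$ be the sum of $h_i$ over the items in $S_t$, and let $\kappa_t\in[0,2g]$ be the weight of its gadget coordinates. Then
$$
5gH_t+\kappa_t=5gbt+2t-1.
$$
This gives $5g|H_t-bt|\le2g$, so $H_t=bt$. The items in $S_t\setminus S_{t-1}$, with $S_0=\emptyset$, form $g$ groups of sum $b$. This proves that the two cases in Theorem 3 are NP-hard to distinguish.

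### B.4 The Consequence for Learning

Suppose that a learner as in Theorem 3 exists. Run it on samples from $P$ with the accuracy $\varepsilon$ above. Compute the pairwise marginals of its output $Q$ by belief propagation, and accept if $L_2(P,Q)\le\varepsilon$.

If a partition exists, then $\mathrm{OPT}=0$ by Section B.2, and we accept with probability at least $2/3$. If none exists, Section B.3 shows that we never accept. Hence 3-Partition belongs to RP, and $\mathrm{NP}=\mathrm{RP}$. ∎
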